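# DIMENSION-FREE ROBUST LOCATION ESTIMATION UNDER CENTRAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

The projection and halfspace medians have dimension-free maximum bias at spherical distributions, but bias of order $\sqrt d$ at the distribution with $d$ independent Cauchy marginals. We show that this loss is not a cost of affine equivariance. We construct one affine equivariant estimator whose error under $\varepsilon$-contamination is of order $\varepsilon+\sqrt{d/n}$ at every centrally symmetric distribution that gives no mass to hyperplanes. The error is measured in the Mahalanobis norm of an affine equivariant scatter functional whose ellipsoid lies inside the central projection depth region. We require that $\varepsilon$ be below an absolute constant and, at fixed confidence, that $n$ exceed a constant times $d$ times a fixed power of $\log(2d)$. No moment or density is assumed. In particular, the Gaussian rate is attained, in standardized coordinates, in all independent component models with continuous symmetric components, although the mixing matrix and the component laws are unknown. This rate is optimal when the standardized components have bounded Fisher information. The estimator is not computationally efficient.

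*Key words and phrases.* Maximum bias, projection depth, affine equivariance, central symmetry, independent components, heavy tails, minimax rate.

## 1. Introduction

A principal attraction of depth medians is that their bias under contamination need not grow with the dimension. For spherical distributions this was shown by Chen and Tyler (2002) for the halfspace median and by Adrover and Yohai (2002) for the projection median. Zuo, Cui and Young (2004) (ZCY04) went beyond spherical symmetry. For $d$-version symmetric distributions satisfying some further conditions, they found that the maximum bias of the projection median is proportional to the *largest* scale of a one-dimensional projection. With independent Cauchy marginals that scale is $\sqrt d$, and the halfspace median suffers the same factor. They concluded that the dimension-free property does not persist at such models.

The factor has a geometric source. One-dimensional projections confine the error to a multiple of a central depth region. At an elliptical model this region is an ellipsoid. At the Cauchy model it is a cube, and contamination can push the estimate toward a corner. Later finite sample work rests on the same projections [Chen, Gao and Ren (2018), Zhu, Jiao and Steinhardt (2020), Depersin and Lecué (2021) and, for $\alpha$-symmetric laws, Bočinec and Nagy (2025)], and the factor reappears in the Cauchy example of Ramsay and Spicker (2023).

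When the axes of symmetry are *known*, the factor can be removed. Novikov, Steurer and Tiegel (2023), whose results are closest to ours, obtain nearly Gaussian rates in polynomial time in that case. They allow an unknown linear transformation for elliptical laws. An affine equivariant estimator cannot be told the axes, which involve of order $d^2$ parameters. Without symmetry, equivariance can itself cost a factor $\sqrt d$ [Chen and Cherapanamjeri (2023)].

In this article we show that, under central symmetry, the depth region can be replaced by an ellipsoid inside it. We assume that hyperplanes have no mass, that $\varepsilon$ is below a constant and that $n$ is at least nearly linear in $d$. Specifically:

(a) We give an affine equivariant estimator with error $O(\varepsilon+\sqrt{d/n})$ in the norm of such an ellipsoid. The ellipsoid depends on the model, but not on the sample or the contamination.

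(b) The ellipsoid inherits every linear symmetry of the model. This gives the Gaussian rate for all affine images of sign-symmetric distributions, whose marginals may be dependent and may have entirely different tails. When the symmetry group is irreducible, the largest projected scale in the formula of ZCY04 is replaced by the *smallest*.

(c) For independent components with bounded Fisher information, no estimator has a better rate, even if it knows the axes and the component laws.

The estimator does not estimate any axes. It adds artificial Gaussian noise to the data, learns to recover that noise, and then shrinks the noise covariance step by step. Several ingredients are borrowed. Minimizing a supremum of bounded test statistics is the minimum distance principle [Donoho and Liu (1988) and Gao, Liu, Yao and Zhu (2019)]. Gaussian smoothing was used for location estimation by Gupta, Lee and Price (2023). Searching for the clean part of a training sample comes from robust sample compression [Ashtiani et al. (2020)]. We turn average guarantees into uniform ones as in boosting [Freund and Schapire (1996)], using a matrix regret bound of the kind in Kakade, Shalev-Shwartz and Tewari (2012).

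Section 2 fixes notation. Section 3 states the main theorem, its consequences and the lower bound. Section 4 constructs the estimator, and Section 5 compares it with the depth medians. Proofs and auxiliary lemmas are in the Appendix.

## 2. Definitions and notation

Let $\mathcal F_d$ be the class of distributions $F$ on $\mathbb R^d$ that give probability zero to every hyperplane and are centrally symmetric, that is, $X-\theta\overset d=\theta-X$ for $X\sim F$ and some $\theta=\theta(F)$. We observe $n$ independent points from
$$F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G,$$
where $G$ is arbitrary.

Fix $p\in[1/2,1)$ and define the projected scale
$$\sigma(v)=\sigma(v,F)=\inf\{s:\ P(|v'(X-\theta)|\le s)\ge p\},\qquad v\in\mathbb R^d .$$
For $p=1/2$ this is the median absolute deviation (MAD) of $v'X$. The *central region* is
$$R(F)=\{x:\ |v'x|\le\sigma(v)\text{ for all }v\}.$$
For $p=1/2$, the set $\theta+R(F)$ consists of the points of projection depth at least $1/2$.

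We write $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=(x'\Sigma^{-1}x)^{1/2}$, and $\preceq$ for the semidefinite order. The ellipsoid $\{\|x\|_\Sigma\le1\}$ lies in $R(F)$ exactly when $v'\Sigma v\le\sigma(v)^2$ for all $v$.

A *scatter functional* assigns to $F$ a positive definite matrix $V(F)$. It is *affine equivariant* if replacing $X$ by $AX+b$, with $A$ nonsingular, replaces $V$ by $AVA'$. A location estimator $T$ is affine equivariant if the same change of the data replaces $T$ by $AT+b$.

Let $\psi(s)=\max\{-1,\min\{s,1\}\}$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

## 3. Dimension-free error bounds

**THEOREM 3.1.** *For each $p\in[1/2,1)$ there are constants $\varepsilon_0>0$ and $C$ with the following property. For every $d\ge1$ and $u\ge1$ there are an affine equivariant scatter functional $V$ on $\mathcal F_d$ and affine equivariant estimators $T_n$ such that, for every $F\in\mathcal F_d$:*

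(i) *$v'V(F)v\le\sigma(v,F)^2$ for all $v\in\mathbb R^d$;*

(ii) *if $n\ge Cd(u+\log d)^{22}$ and $\varepsilon\le\varepsilon_0$, then for every $G$, with probability at least $1-e^{-u}$ under $F(\varepsilon,G)$,*
$$\|T_n-\theta\|_{V(F)}\le C\Big(\varepsilon+\frac{\sqrt d+u}{\sqrt n}\Big).\tag{3.1}$$

*For $p$ sufficiently close to $1$, one may take $\varepsilon_0=1/6$.*

The estimator uses only the data, $p$ and $u$. The matrix $V(F)$ depends on $p$ and $u$, but not on $n$, $\varepsilon$ or $G$. Its equivariance is what makes (3.1) explicit, because the symmetries of a distribution constrain every scatter functional [see, e.g., Tyler, Critchley, Dümbgen and Oja (2009)].

A random vector $S$ is *sign-symmetric* if changing the sign of any one coordinate preserves its law. A group of orthogonal matrices is *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^d$.

**COROLLARY 3.2.** *Let $F\in\mathcal F_d$ be the law of $\theta+AS$, where $A$ is an unknown nonsingular matrix and $S\overset d=-S$. Let $\sigma_S(v)$ be the projected scale of $S$, and let $r_n$ be the right side of* (3.1). *Under the conditions of Theorem* 3.1(ii), *the following hold with probability at least $1-e^{-u}$.*

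(i) *If $S$ is sign-symmetric and $\sigma_j$ is the scale of $S_j$, then*
$$\sum_{j=1}^d\frac{[A^{-1}(T_n-\theta)]_j^2}{\sigma_j^2}\le r_n^2 .$$

(ii) *If the law of $S$ is invariant under an irreducible group, then*
$$\|A^{-1}(T_n-\theta)\|\le r_n\min_{\|v\|=1}\sigma_S(v).$$

Within $\mathcal F_d$, part (i) covers the elliptical distributions, the affine images of $\alpha$-symmetric distributions for $0<\alpha\le2$, and all independent component models with symmetric components. The matrix $A$ need not be identifiable.

The norms in Corollary 3.2 do not depend on $u$. For fixed $d$, take $u=2\log n$ and apply the Borel–Cantelli lemma. The limit superior of the standardized error is then at most $C\varepsilon$ almost surely, for every $G$ and every $\varepsilon\le\varepsilon_0$. In this sense the maximum asymptotic bias is dimension-free.

The next result, proved by standard arguments, shows that the rate cannot be improved.

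**THEOREM 3.3.** *Let $S$ have independent coordinates whose densities are absolutely continuous, with Fisher information for location at most $\mathcal I$. Let $F_\theta$ be the law of $\theta+S$. For every $\varepsilon<1/2$ and every estimator $T$, which may depend on the law of $S$, there are $\theta$ and $G$ such that, under $F_\theta(\varepsilon,G)$,*
$$P\Big(\|T-\theta\|\ge\mathcal I^{-1/2}\max\big\{\varepsilon,\sqrt{d/(32n)}\big\}\Big)\ge\frac17 .$$

For Cauchy marginals, $\mathcal I=1/2$.

## 4. Construction of the estimator

Throughout, $\ell=\lceil u+\log d\rceil$ and $N_0$ is a standard normal variable.

**4.1. Constants and packets.** Choose $\eta\in(0,1/64]$ such that
$$\sqrt{10\eta\sinh(s^2)}\le0.03\min\{s/4,1\}\qquad\text{for }0\le s\le16.\tag{4.1}$$
Next choose $c_*>0$, and then $\beta\in(0,0.01]$ and $\rho_*\ge1$, such that
$$2(\rho_*^{-2}+4c_*^2\beta)+2E(|N_0|-c_*)_+^2\le\eta/64.\tag{4.2}$$
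These are absolute constants. Let $k$ be the least odd integer with
$$2P\big\{\mathrm{Bin}\big(k,(1-p^2)/2\big)>k/2\big\}\le\beta/2,$$
and put $\varepsilon_0=1/(6k)$. Note that $k=1$ when $p$ is close to $1$.

A *packet* is a $k$-tuple $y=(y_1,\dots,y_k)$ of points of $\mathbb R^d$. For $x\in\mathbb R^d$, the packet $y+x$ is obtained by adding $x$ to each point. Put
$$m_v(y)=\mathrm{Med}\{v'y_1,\dots,v'y_k\},$$
so that $m_v(y+x)=m_v(y)+v'x$.

Let $D$ be a packet of $k$ independent copies of $X_1-X_2$, where $X_1,X_2\sim F$ are independent. If $\sigma(v)\le1/2$, then $v'(X_1-X_2)$ is symmetric and lies in $[-1,1]$ with probability at least $p^2$. Hence
$$\sigma(v)\le1/2\quad\Longrightarrow\quad P(|m_v(D)|>1)\le\beta/2.\tag{4.3}$$
By central symmetry, a packet of $k$ independent sums $X_1+X_2$ has the law of $D+2\theta$. We train on differences and estimate from sums.

**4.2. Decoders.** Let $\xi\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\omega$ be an auxiliary random vector with known law, and let $D,\xi,\omega$ be independent.

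A *decoder for $D$ at scale $\Sigma$* consists of an $\mathbb R^d$-valued Borel map $f$ and an event $\mathcal A$ determined by $(D,\xi,\omega)$. Its error is
$$e=f(D+\xi,\omega)-\xi .$$
It has *type* $(\tau,\pi)$ if
$$E[ee'1_{\mathcal A}]\preceq\tau\Sigma\qquad\text{and}\qquad P(\mathcal A^c)\le\pi .$$
For small $\tau$ and $\pi$, the decoder therefore recovers every linear functional of the added noise with small relative error. We also use decoders for a packet $\tilde D$ that is a known function of $(D,\omega)$. These are defined in the same way, with input $\tilde D+\xi$.

When a decoder is built from data, its type refers to fresh variables $(D,\xi,\omega)$, with the data held fixed. The following result is the core of the article.

**THEOREM 4.1.** *There is a linearly equivariant procedure, not depending on $F$, which takes $b\le Cd\ell^9$ packets and either fails or returns decoders at scales $\Sigma_0,\dots,\Sigma_{3J}$, where $J\le C\ell$. If $F\in\mathcal F_d$ and the packets are independent copies of $D$, then with probability at least $1-e^{-10\ell}$ it does not fail and:*

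(i) *each output is a decoder for $D$ of type $(2\eta,2\eta)$;*

(ii) *$\Sigma_{j-1}/16\preceq\Sigma_j\preceq\Sigma_{j-1}$ for $1\le j\le3J$;*

(iii) *$v'\Sigma_{3J}v\le4\rho_*^2\sigma(v)^2$ for all $v$;*

(iv) *whenever $\|\delta\|_{\Sigma_0}\ge4$, there is $v$ with $v'\delta\ge4$ and $P(|m_v(D)|>1)\le\beta$.*

The idea is as follows. In a direction $v$ where the added noise dominates the data, a clipped projected median recovers $v'\xi$ accurately. Weighted least squares combines these readings, with small error on average over any chosen distribution of directions. A regret bound supplies $O(\ell)$ distributions which together control every direction. We then shrink the noise to match the remaining error and repeat.

**4.3. Tests.** Fix a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^d$ points. For a decoder at scale $\Sigma$ and $w\in\Sigma^{-1/2}\mathcal N$, define
$$g^0(y)=E\,\psi\big(w'f(y+\xi,\omega)\big),\qquad g(y)=\tfrac12\big(g^0(y)-g^0(-y)\big).\tag{4.4}$$
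The set $\Sigma^{-1/2}\mathcal N$ is formed in the coordinates selected by the procedure of Theorem 4.1, so the tests $g$ are equivariant too.

Each test is odd and bounded by $1$. The total variation bound for shifted normal distributions gives
$$|g(y+x)-g(y)|\le\|x\|_\Sigma .\tag{4.5}$$
These properties hold whatever data produced the decoder.

**4.4. The estimator.** Divide the sample into $\lfloor n/(2k)\rfloor$ groups of $k$ pairs. Put $L=16(\ell+3)$ and $m=2Lb$. Form difference packets from the first $m$ groups, and sum packets $Z_1,\dots,Z_N$ from the others.

For each $I\subset\{1,\dots,m\}$ with $|I|\le m/2$, delete the difference packets indexed by $I$. Split the first $Lb$ remaining ones into $L$ batches, and run the procedure of Theorem 4.1 on each batch. Let $\mathcal G_I$ be the set of all the resulting tests (4.4), and put
$$\mathrm{pen}(I)=\sqrt{2|I|\log(2m)/N}.$$
Define the outlyingness of $s\in\mathbb R^d$ by
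$$O_n(s)=\max\Big\{\sup_v\frac1N\sum_{i}\psi\big(m_v(Z_i-s)\big),\ \ \max_I\max_{g\in\mathcal G_I}\Big[\frac1N\sum_ig(Z_i-s)-\mathrm{pen}(I)\Big]\Big\}.$$

This function is lower semicontinuous and at most $1$. It equals $1$ outside the convex hull of the points in the $Z_i$. Its minimizers in that hull therefore form a nonempty compact set of global minimizers. Let $2T_n$ be the centroid of the convex hull of this set, taken within its affine span. Every step is affine equivariant.

## 5. Comparison and discussion

**5.1. Depth medians.** Suppose that $v'X\overset d=a(v)Z$, where $a(v)=(\sum_j|v_j|^\alpha)^{1/\alpha}$, $1\le\alpha\le2$, and $\mathrm{MAD}(Z)=1$. Under their conditions on the density of $Z$, Theorem 4.3 of ZCY04 shows that the maximum bias of the projection median is proportional to
$$\max_{\|v\|=1}a(v)=d^{1/\alpha-1/2}.$$
For $\varepsilon\le\varepsilon_0$, the bias bound of Corollary 3.2 is instead proportional to $\min_{\|v\|=1}a(v)=1$.

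Neither depth median can satisfy Theorem 3.1, whichever functional $V$ is chosen. At the Cauchy model, equivariance and part (i) force $V\preceq I_d$, while both medians have bias of order $\varepsilon\sqrt d$. The shift $(s,\dots,s)'$ has length $s\sqrt d$ there, yet it changes the probability of each halfspace by at most $s/\pi$. The tests (4.4) detect it by combining many clipped projections.

**5.2. Limitations.** The constants in our proof are far too large for practical use, and the exponent $22$ has not been optimized. The construction takes exponential time and depends on the order of the observations. The theorem covers contamination up to $1/6$ when $p$ is close to $1$, and a smaller absolute constant for the MAD, whereas the projection median has breakdown point $1/2$. We do not know whether Theorem 3.1 holds for every $\varepsilon_0<1/2$.

## APPENDIX

### Proofs and auxiliary lemmas

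We use three standard facts. The first two follow from Dudley's entropy bound and the bounded differences inequality [see Vershynin (2018), Chapter 8]. The third is the matrix Chernoff inequality [Tropp (2012), Theorem 1.1].

**(F1)** For a class of sets of VC dimension $\nu$ and $N$ i.i.d. observations, empirical and true probabilities differ uniformly by at most $C\sqrt{(\nu+x)/N}$, with probability at least $1-e^{-x}$.

**(F2)** The same bound, with $\nu=d$, holds for the means of a class of functions bounded by $1$ that is indexed by a ball of radius $16$ in a $d$-dimensional normed space and is $1$-Lipschitz in the index.

**(F3)** Let $Y$ be a sum of independent positive semidefinite $\nu\times\nu$ matrices of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $EY$. For $0<s\le1$,
$$P\{\lambda_{\min}(Y)\le(1-s)\mu_-\}\le\nu e^{-s^2\mu_-/(2B)},\qquad P\{\lambda_{\max}(Y)\ge(1+s)\mu_+\}\le\nu e^{-s^2\mu_+/(3B)}.$$

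Membership of a packet in $\{m_v>c\}$ is determined by membership of its $k$ points in one halfspace. By the Sauer–Shelah lemma, these sets have VC dimension at most $Cd$, and so do the sets $\{|m_v|\le1\}$.

The first lemma is a standard regret bound, which we prove for completeness.

**LEMMA A.1.** *Let $\mathcal W$ be a compact convex set of positive semidefinite $d\times d$ matrices of trace at most $1$. There is a rule choosing $W_t\in\mathcal W$ from $B_1,\dots,B_{t-1}$ such that, for every sequence $0\preceq B_t\preceq I_d$ and every $W\in\mathcal W$,*
$$\frac1M\sum_{t=1}^M\operatorname{tr}(WB_t)\le\frac1M\sum_{t=1}^M\operatorname{tr}(W_tB_t)+4\sqrt{\ell/M}.$$

**PROOF.** Let $q=2\ell/(2\ell-1)$, and let $\|\cdot\|_q$ be the Schatten norm. The function $\frac12\|W\|_q^2$ is $(q-1)$-strongly convex in this norm [Ball, Carlen and Lieb (1994)]. Put
$$\Phi(Y)=\max_{W\in\mathcal W}\big\{\operatorname{tr}(WY)-\tfrac12\|W\|_q^2\big\},$$
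with unique maximizer $W(Y)$. Strong convexity and Hölder's inequality give
$$\Phi(Y+B)\le\Phi(Y)+\operatorname{tr}(W(Y)B)+\ell\,\|B\|_{2\ell}^2 .$$
Take $a=(\ell M)^{-1/2}$ and $W_t=W(a\sum_{j<t}B_j)$. We have $\|B_t\|_{2\ell}^2\le d^{1/\ell}\le3$, $\Phi(0)\le0$ and $\|W\|_q\le1$. Summing over $t$ gives
$$a\sum_t\operatorname{tr}(WB_t)-\tfrac12\le a\sum_t\operatorname{tr}(W_tB_t)+3\ell a^2M .$$
Divide by $aM$. □

The next lemma halves a bound on the noise level, simultaneously in all directions where the data are concentrated.

**LEMMA A.2.** *Suppose we are given a decoder for $\tilde D$ at scale $\Sigma$, of type $(\tau,\pi)$ with $\eta\le\tau\le2\eta$. Suppose we are also given a finite set $K$ and a number $\rho\ge\rho_*$ such that*
$$P(|m_v(\tilde D)|>1)\le\beta\quad\text{and}\quad v'\Sigma v\le\rho^2\qquad\text{for all }v\in K.$$
*Let $0<\kappa\le1/64$, $M=2^{14}\ell$ and $h=\kappa/M$. From $Mb_1$ independent copies of $D$ one can construct a decoder for $\tilde D$ of type $((1+\kappa)\tau,\pi+\kappa)$, at a scale $\Sigma^+$ satisfying*
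$$\Sigma/16\preceq\Sigma^+\preceq\Sigma,\qquad v'\Sigma^+v\le\rho^2/4\quad\text{for all }v\in K.$$
*The probability that this does not succeed is at most $4dM\exp(-cb_1h^3/d)$, where $c>0$ is absolute.*

**PROOF.** Change coordinates so that $\Sigma=I_d$, and divide the vectors of $K$ by $\rho$. Then $\|v\|\le1$ and $P(|m_v(\tilde D)|>1/\rho)\le\beta$ for $v\in K$. Put
$$\phi_v=c_*\psi\big(m_v(\tilde D+\xi)/c_*\big),\qquad\zeta_v=\phi_v-v'\xi .$$
Since $|\zeta_v|\le\min\{|m_v(\tilde D)|,2c_*\}+(|v'\xi|-c_*)_+$, (4.2) gives
$$E\zeta_v^2\le\tau/64.\tag{A.1}$$

We perform $M$ rounds. After round $t$ we have an estimate $\hat\xi_t=\xi+e_t$ that is a function of $(\tilde D+\xi,\omega)$, an event $\mathcal A_t$ and a known matrix $\Delta_t$. They will satisfy
$$E[e_te_t'1_{\mathcal A_t}]\preceq\Delta_t\preceq(1+th)\tau I_d,\qquad P(\mathcal A_t^c)\le\pi+th.\tag{A.2}$$
For $t=0$, use the given decoder and $\Delta_0=\tau I_d$. Assume (A.2) for all earlier rounds. Round $t$ has three steps.

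*Step 1: least squares.* Choose $W_t$ by Lemma A.1, with $\mathcal W=\operatorname{conv}\{vv':v\in K\}$ and $B_j=\Delta_j/(2\tau)$. Write $W_t=\sum_v\mu_vvv'$, where $\mu$ is the probability vector of least Euclidean norm with this property. With $\lambda=1/(128d)$, define
$$\tilde\xi=(W_t+\lambda I_d)^{-1}\Big(\sum_v\mu_v\phi_vv+\lambda\hat\xi_{t-1}\Big),\qquad\tilde e=\tilde\xi-\xi .$$
Then $(W_t+\lambda I_d)\tilde e=\sum_v\mu_v\zeta_vv+\lambda e_{t-1}$. Multiplying by $\tilde e'$ and applying the Cauchy–Schwarz inequality gives
$$\tilde e'(W_t+\lambda I_d)\tilde e\le\sum_v\mu_v\zeta_v^2+\lambda\|e_{t-1}\|^2 .$$
By (A.1) and (A.2),
$$E\big[\tilde e'(W_t+\lambda I_d)\tilde e\,1_{\mathcal A_{t-1}}\big]\le\tau/64+2\lambda\tau d=\tau/32.\tag{A.3}$$

*Step 2: the joint error matrix.* Let $z=(e_{t-1}',\tilde e')'\in\mathbb R^{2d}$. By (A.2) and (A.3),
$$E[\|z\|^21_{\mathcal A_{t-1}}]\le2\tau d+4\tau d\le d.$$
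Set $\mathcal A_t=\mathcal A_{t-1}\cap\{\|z\|^2\le d/h\}$. By Markov's inequality, this removes probability at most $h$.

Let $\Gamma=E[zz'1_{\mathcal A_t}]$. Using $b_1$ new packets $D_i$, let $\bar\Gamma$ be the average of the matrices $E[zz'1_{\mathcal A_t}\mid D=D_i]$. These are integrals over the known law of $(\xi,\omega)$, and their norms are at most $d/h$.

Add $I_{2d}$ to each of them, multiply on both sides by $(\Gamma+I_{2d})^{-1/2}$, and apply (F3) with $s=h\eta/6$. Conditionally on the earlier rounds, except with probability $4d\exp(-b_1s^2h/(6d))$,
$$(1-s)(\Gamma+I_{2d})\preceq\bar\Gamma+I_{2d}\preceq(1+s)(\Gamma+I_{2d}).$$
The positive definite matrix $\hat\Gamma=(\bar\Gamma+I_{2d})/(1-s)-I_{2d}$ then satisfies
$$\Gamma\preceq\hat\Gamma\preceq\Gamma+3s(\Gamma+I_{2d}).\tag{A.4}$$

*Step 3: combining the two estimates.* Let $Q=(I_d,I_d)'$ and set
$$\Delta_t=(Q'\hat\Gamma^{-1}Q)^{-1},\qquad\hat\xi_t=\Delta_tQ'\hat\Gamma^{-1}(\hat\xi_{t-1}',\tilde\xi')' .$$
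Then $e_t=\Delta_tQ'\hat\Gamma^{-1}z$, so $E[e_te_t'1_{\mathcal A_t}]\preceq\Delta_t$ by (A.4).

By the Gauss–Markov theorem, $\Delta_t$ is dominated by each of the two diagonal blocks of $\hat\Gamma$. The first diagonal block of $\Gamma$ is at most $\Delta_{t-1}\preceq I_d$, and the second is controlled by (A.3). Hence
$$\Delta_t\preceq\Delta_{t-1}+h\tau I_d,\qquad\operatorname{tr}(W_t\Delta_t)\le(1+3s)\tau/32+3s\le\tau/16.\tag{A.5}$$
This proves (A.2) for round $t$.

*Shrinking the noise.* By (A.5), $\Delta_M\preceq\Delta_t+\kappa\tau I_d$ for every $t$. Lemma A.1 therefore gives, for all $v\in K$,
$$v'\Delta_Mv\le\kappa\tau+\tau/16+8\tau\sqrt{\ell/M}\le3\tau/16 .$$
Put $\tau^+=(1+\kappa)\tau$ and
$$\Sigma^+=\frac1{16}I_d+\frac{15}{16}\frac{\Delta_M}{\tau^+}.$$
By (A.2), $\Delta_M\preceq\tau^+I_d$. (On any data for which this inequality is false, the procedure declares failure.) It follows that
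$$I_d/16\preceq\Sigma^+\preceq I_d,\qquad\Delta_M\preceq\tau^+\Sigma^+,\qquad v'\Sigma^+v\le1/4\quad(v\in K).$$

Finally, write $\xi=\xi^++\xi^-$, with independent $\xi^+\sim N(0,\Sigma^+)$ and $\xi^-\sim N(0,I_d-\Sigma^+)$, and append $\xi^-$ to $\omega$. Given $\tilde D+\xi^+$, the new decoder adds $\xi^-$, computes $\hat\xi_M$ and subtracts $\xi^-$. Its error is exactly $e_M$, and its event is $\mathcal A_M$. □

**PROOF OF THEOREM 4.1.**

*Step 1: directions and coordinates.* Using $Cd\ell$ packets $D_i$, let $\hat K$ be the set of $v$ such that $|m_v(D_i)|\le1$ for at least a fraction $1-3\beta/4$ of them. By (F1) and (4.3), except with probability $e^{-10\ell}/2$,
$$\{v:\sigma(v)\le1/2\}\subset\hat K\subset\{v:P(|m_v(D)|>1)\le\beta\}.\tag{A.6}$$
The set on the right is bounded. Otherwise a limit of normalized vectors would give $v\ne0$ with $P(m_v(D)=0)\ge1-\beta$, which is impossible because $F$ gives no mass to hyperplanes. The procedure declares failure if $\hat K$ is unbounded.

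When bounded, $\hat K$ is a finite union of polytopes and contains a neighborhood of $0$. Let $K\subset\hat K$ be the finite set of vertices of its convex hull. Choose $v_1,\dots,v_d\in K$ with the largest absolute determinant. Break ties lexicographically by the values of these linear forms on the data points used, which span $\mathbb R^d$.

From now on use the coordinates $x\mapsto(v_1'x,\dots,v_d'x)$. In these coordinates the data are unchanged by a nonsingular linear transformation of the original data. This proves equivariance of all that follows. The $v_i$ are now the coordinate vectors, and $K\subset[-1,1]^d$ by Cramer's rule.

Let $J$ be the least integer with $2^J\ge2k(d/\eta)^{3/2}$, and put
$$\rho_0=8^J\rho_*,\qquad H=\rho_0\sqrt{\eta/d}>4,\qquad\kappa=\eta/(8J).$$

*Step 2: a first decoder.* Since $D$ may have arbitrarily heavy tails, we first fold it into a bounded set. Include in $\omega$ independent variables $U_1,\dots,U_k$, uniform on $[-H/4,H/4]$. For a packet $y$, let $\chi(y)$ be obtained by reducing each coordinate of $y_j$ modulo $H$ into $[U_j-H/2,U_j+H/2)$. Put $\tilde D=\chi(D)$.

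The $k$ points of $\tilde D$ are i.i.d. and symmetric, and folding does not change coordinates in $[-1,1]$. It therefore does not increase the probability that a coordinate exceeds $1$, or that it is below $-1$. Hence
$$P(|m_{v_i}(\tilde D)|>1)\le P(|m_{v_i}(D)|>1)\le\beta .$$

The map $f(y)=y_1$ has error $\tilde D_1$, and $\|\tilde D_1\|^2\le dH^2=\eta\rho_0^2$. So it is a decoder for $\tilde D$ of type $(\eta,0)$ at scale $\rho_0^2I_d$. Apply Lemma A.2 $J$ times with the set $\{v_1,\dots,v_d\}$, starting at $\rho=\rho_0$ and halving $\rho$ each time. The resulting scale $\Sigma_0$ satisfies
$$(\Sigma_0)_{ii}\le(2^{-J}\rho_0)^2,\qquad\Sigma_0\succeq16^{-J}\rho_0^2I_d\succeq dI_d.\tag{A.7}$$

Compose this decoder with $\chi$ to obtain a decoder for $D$. Its error is unchanged on the event $\{\chi(D+\xi)=\tilde D+\xi\}$, with which we intersect $\mathcal A$. Given $D$ and $\xi$, coordinate $i$ of a point crosses a folding boundary with probability at most $2|\xi_i|/H$. The probability lost is thus at most
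$$2kd\,2^{-J}\rho_0/H\le\eta .$$

*Step 3: the chain of decoders.* For $v\in K$, (A.7) gives $(v'\Sigma_0v)^{1/2}\le d\,2^{-J}\rho_0\le\rho_0$. Apply Lemma A.2 $3J$ more times, now with $\tilde D=D$ and the set $K$. Start again at $\rho=\rho_0$ and halve $\rho$ each time. This produces $\Sigma_1,\dots,\Sigma_{3J}$ and proves (ii).

Over all $4J$ applications,
$$\tau\le\eta(1+\kappa)^{4J}\le2\eta,\qquad\pi\le4J\kappa+\eta\le2\eta,$$
which proves (i).

At the end $v'\Sigma_{3J}v\le\rho_*^2$ on $K$, and hence on $\hat K$ by convexity. With (A.6) and homogeneity, this proves (iii).

If $\|\delta\|_{\Sigma_0}\ge4$, then $\|\delta\|\ge4\sqrt d$ by (A.7), so $|v_i'\delta|\ge4$ for some $i$. This proves (iv).

There are $4JM\le C\ell^2$ rounds in all, and $1/h\le C\ell^2$. Taking $b_1=Cd\ell^7$ with $C$ large makes the sum of their failure probabilities at most $e^{-10\ell}/2$. The total number of packets is at most $Cd\ell^9$. □

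**LEMMA A.3.** *Consider a decoder for $D$ of type $(2\eta,2\eta)$ at scale $\Sigma$. If $s=\|\delta\|_\Sigma\le16$, then one of its tests* (4.4) *satisfies*
$$Eg(D+\delta)\ge0.95\min\{s/4,1\}.$$

**PROOF.** Take $\Sigma=I_d$, and choose $w\in\mathcal N$ with $w'\delta\ge7s/8$. Since $D\overset d=-D$, the Gaussian change of measure gives
$$Eg(D+\delta)=\tfrac12\big(Eg^0(D+\delta)-Eg^0(D-\delta)\big)=e^{-s^2/2}E\big[\psi(w'\xi+w'e)\sinh(\delta'\xi)\big].$$
If the error $e$ were zero, this would equal $\Psi(w'\delta)$, where $\Psi(x)=E\psi(N_0+x)$. Now
$$E\big(\psi(w'\xi+w'e)-\psi(w'\xi)\big)^2\le2\eta+4\cdot2\eta,\qquad e^{-s^2}E\sinh^2(\delta'\xi)=\sinh(s^2).$$
By the Cauchy–Schwarz inequality,
$$Eg(D+\delta)\ge\Psi(w'\delta)-\sqrt{10\eta\sinh(s^2)} .$$
On $[0,\infty)$ the function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(3.5)\ge1-2P(N_0<-2.5)>0.98$. Thus $\Psi(w'\delta)\ge0.98\min\{s/4,1\}$, and (4.1) completes the proof. □

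**PROOF OF THEOREM 3.1.**

(i) Run the procedure of Theorem 4.1 on independent copies of $D$. Let $\mathcal E$ be the event that it does not fail and that its four conclusions hold. Define
$$V_0(F)=E[\Sigma_{3J}\mid\mathcal E],\qquad V(F)=V_0(F)/(4\rho_*^2).$$
By Theorem 4.1(iii), the expectation is finite and $v'V(F)v\le\sigma(v)^2$. The matrix is positive definite. The event $\mathcal E$ is unchanged when $F$ and the data are transformed together, and the procedure is equivariant. Hence $V$ is affine equivariant.

(ii) Generate each observation by first deciding whether it comes from $F$ or from $G$. A group contains an observation from $G$ with probability
$$\varepsilon'=1-(1-\varepsilon)^{2k}\le\min\{2k\varepsilon,\ 11/36\}.$$
The $Z_i$ are therefore i.i.d. from an $\varepsilon'$-contamination of the law of $D+2\theta$, and they are independent of the first $m$ groups. Also $m\le Cd\ell^{10}$, $\log(2m)\le C\ell$ and $N\ge n/(4k)$.

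We now impose seven events. With suitable constants, each fails with probability at most $e^{-u}/8$.

*The training sample.* Let $I_0$ index the contaminated groups among the first $m$. By Hoeffding's and Bernstein's inequalities, we may assume that
$$|I_0|\le m/2\qquad\text{and}\qquad|I_0|\le2\varepsilon'm+Cu.$$
Since $n\ge d\ell^{22}$ and $u\ell\le C(u^2+d)$, it follows that
$$\mathrm{pen}(I_0)^2\le C\,\frac{\varepsilon'd\ell^{11}+u\ell}{n}\le C\Big(\varepsilon^2+\frac{d+u^2}{n}\Big).\tag{A.8}$$

Given $I_0$, the $L$ batches used for $\mathcal G_{I_0}$ consist of independent copies of $D$. As $Le^{-10\ell}\le e^{-u}/8$, we may assume that $\mathcal E$ holds for each batch. Conditionally on this, their final scales $\Sigma^{(1)},\dots,\Sigma^{(L)}$ are i.i.d. with mean $V_0$.

In coordinates where $V_0=I_d$, operator convexity of the inverse gives $E(I_d+\Sigma^{(l)})^{-1}\succeq I_d/2$. These inverses have norm at most $1$. By (F3), their average is at least $I_d/4$, except with probability $de^{-L/16}\le e^{-u}/8$. So we may assume that
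$$\|x\|_{V_0}\le2\max_{l\le L}\|x\|_{\Sigma^{(l)}}\qquad\text{for all }x.\tag{A.9}$$

*The estimation sample.* Condition on the training sample, write $P_N$ for the average over the $Z_i$, and let $r=C\sqrt{(d+u)/n}$. Note that $|\mathcal G_I|\le L(3J+1)5^d\le e^{C(d+u)}$. We may assume the following three statements.

(a) $|(P_N-E)\psi(m_v(Z-s))|\le r$ for all $v$ and $s$. This follows from (F1), since $\psi$ is an average of threshold functions.

(b) $(P_N-E)g(Z-2\theta)\le r+\mathrm{pen}(I)$ for all $I$ and all $g\in\mathcal G_I$. By Hoeffding's inequality, each of these fails with probability at most $e^{-Nr^2/2}(2m)^{-|I|}$, and $\sum_I(2m)^{-|I|}\le2$.

(c) $|(P_N-E)g(Z-2\theta+\delta)|\le r$ for all $g\in\mathcal G_{I_0}$ and all $\|\delta\|_\Sigma\le16$, where $\Sigma$ is the scale of $g$. This follows from (4.5), (F2) and a union bound.

*Descent through the scales.* All tests, including the $\psi\circ m_v$, are odd and bounded by $1$. Their means at $Z-2\theta$ are therefore at most $\varepsilon'$. By (a) and (b),
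$$O_n(2\theta)\le\varepsilon'+r.$$
Let $\hat s$ be any minimizer of $O_n$, and put $\delta=2\theta-\hat s$. Let $g$ be either some $\psi\circ m_v$, or a member of $\mathcal G_{I_0}$ whose scale satisfies $\|\delta\|_\Sigma\le16$. By (a) or (c),
$$(1-\varepsilon')Eg(D+\delta)-\varepsilon'\le P_Ng(Z-\hat s)+r\le\varepsilon'+2r+\mathrm{pen}(I_0).$$
For a large enough constant in the condition on $n$, we have $2r+\mathrm{pen}(I_0)\le2r+\sqrt{m\log(2m)/N}\le0.01$. Since $\varepsilon'\le11/36$,
$$Eg(D+\delta)\le\gamma:=\frac{2\varepsilon'+2r+\mathrm{pen}(I_0)}{1-\varepsilon'}<0.9.\tag{A.10}$$

Fix one of the $L$ batches, with scales $\Sigma_0,\dots,\Sigma_{3J}$. If $\|\delta\|_{\Sigma_0}\ge4$, then Theorem 4.1(iv) gives $v$ with $E\psi(m_v(D+\delta))\ge1-2\beta$, contradicting (A.10). So $\|\delta\|_{\Sigma_0}<4$.

Suppose that $\|\delta\|_{\Sigma_{j-1}}<4$. Then $\|\delta\|_{\Sigma_j}<16$ by Theorem 4.1(ii), so Lemma A.3 and (A.10) give
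$$\|\delta\|_{\Sigma_j}\le4\gamma/0.95<4 .$$
By induction, $\|\delta\|_{\Sigma^{(l)}}\le5\gamma$ for every $l$. Hence $\|\delta\|_{V_0}\le10\gamma$ by (A.9).

This holds for every minimizer $\hat s$ and, by convexity, for $\hat s=2T_n$. Thus $\|T_n-\theta\|_V\le10\rho_*\gamma$, and (A.8) yields (3.1). □

**PROOF OF COROLLARY 3.2.** By equivariance, take $A=I_d$. If an orthogonal matrix $B$ preserves the law of $S$, then $BVB'=V$.

In case (i) this makes $V$ diagonal, and $V_{jj}\le\sigma_j^2$ by Theorem 3.1(i).

In case (ii) each eigenspace of $V$ is invariant under the group. So $V=\lambda I_d$, and $\lambda\le\min_{\|v\|=1}\sigma_S(v)^2$.

Both claims now follow from (3.1). □

**PROOF OF THEOREM 3.3.** If $q$ is the density of one coordinate, then
$$\int\big(\sqrt{q(x-s)}-\sqrt{q(x)}\big)^2dx\le\mathcal Is^2/4.$$
The squared Hellinger distance is subadditive over products. Shifting one coordinate by $s$ therefore changes the law of $n$ observations by at most $|s|\sqrt{n\mathcal I}/2$ in total variation.

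For the first term we use the two-point argument of He and Simpson (1993). Take two centers that differ by $2\varepsilon/\sqrt{\mathcal I}$ in one coordinate. Their densities $f_0,f_1$ are within $\varepsilon$ in total variation, so $(1-\varepsilon)\max\{f_0,f_1\}$ has mass at most $1$. Hence some distribution is an $\varepsilon$-contamination of both. Under it, $T$ is at distance at least $\varepsilon/\sqrt{\mathcal I}$ from one of the two centers with probability at least $1/2$.

For the second term take $G=F_\theta$, and let $\theta$ be uniform on $\{0,s\}^d$ with $s=(n\mathcal I)^{-1/2}$. Round $T$ to this set. Neighboring values of $\theta$ give sample laws within $1/2$ in total variation, so each coordinate is wrong with probability at least $1/4$. The number of wrong coordinates is at most $d$ and has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/7$, and on that event $\|T-\theta\|^2\ge s^2d/32$. □

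## REFERENCES

ADROVER, J. and YOHAI, V. J. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

ASHTIANI, H., BEN-DAVID, S., HARVEY, N. J. A., LIAW, C., MEHRABIAN, A. and PLAN, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**.

BALL, K., CARLEN, E. A. and LIEB, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** 463–482.

BOČINEC, F. and NAGY, S. (2025). Location and scatter halfspace median under $\alpha$-symmetric distributions. arXiv:2512.07634.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

CHEN, Z. and CHERAPANAMJERI, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

CHEN, Z. and TYLER, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

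DEPERSIN, J. and LECUÉ, G. (2021). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. arXiv:2101.09117.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

FREUND, Y. and SCHAPIRE, R. E. (1996). Game theory, on-line prediction and boosting. In *Proc. Ninth Conference on Computational Learning Theory*.

GAO, C., LIU, J., YAO, Y. and ZHU, W. (2019). Robust estimation and generative adversarial nets. arXiv:1810.02030.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. In *Proc. 36th Conference on Learning Theory*.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

KAKADE, S. M., SHALEV-SHWARTZ, S. and TEWARI, A. (2012). Regularization techniques for learning with matrices. *J. Mach. Learn. Res.* **13** 1865–1890.

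NOVIKOV, G., STEURER, D. and TIEGEL, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

RAMSAY, K. and SPICKER, D. (2023). Differentially private projection-depth-based medians. arXiv:2312.07792.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

TYLER, D. E., CRITCHLEY, F., DÜMBGEN, L. and OJA, H. (2009). Invariant co-ordinate selection. *J. Roy. Statist. Soc. Ser. B* **71** 549–592.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

ZHU, B., JIAO, J. and STEINHARDT, J. (2020). When does the Tukey median work? arXiv:2001.07805.

ZUO, Y., CUI, H. and YOUNG, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32** 189–218.
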